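\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathbb S}
\newcommand{\W}{\mathcal W}
\newcommand{\conv}{\mathop{\mathrm{conv}}\nolimits}
\newcommand{\eee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Local maxima of the mean width]{Local maxima of the mean width of inscribed simplices and of Gaussian decoding probability in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The simplex mean width conjecture and the weak simplex conjecture, both proved by Mulgund in 2026, identify the regular simplex as a global maximizer. We show that in high dimensions there are no other local maximizers. More precisely, there is an absolute constant $n_0$ such that for $n\geq n_0$ the regular simplex is the only local maximizer, and the only full-dimensional critical point, of the mean width of the convex hull of $n$ points on the unit sphere of $\R^{n-1}$. For $n\geq n_0$ the same holds, at every positive signal-to-noise ratio, for the probability of correctly decoding $n$ equiprobable signals of equal energy in Gaussian noise. The main tool is a sharp inequality for a single Voronoi cell. For the second moment of the positive part of the Gaussian maximum we obtain the same conclusions for every $n\geq 3$.
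\end{abstract}

\maketitle

\section{Local maxima of the mean width}
\subsection{Introduction}
Place $n$ points on the unit sphere $\S^{n-2}\subset\R^{n-1}$ and consider the mean width of their convex hull. The conjecture that it is largest for the regular simplex was open for decades, as was its counterpart in information theory, the weak simplex conjecture. Balakrishnan~\cite{Bal} proved that the regular simplex is locally optimal, Kabluchko, Litvak and Zaporozhets~\cite{KLZ} proved an asymptotic version of the mean width conjecture, and Sun, Hu and Lan~\cite{SHL} treated $n=4$ by analyzing the conditions satisfied by a maximizer. Both conjectures were settled by Mulgund~\cite{Mul1}; see~\cite{SYXI} for the equality cases and~\cite{Mul2,Cap} for stronger comparisons.

These theorems compare a configuration with the regular simplex, which may be far away. They do not say whether the configuration can be improved by a \emph{small} motion. For the regular crosspolytope this was done in~\cite{KLZ}, by a deformation into the regular simplex along which the mean width is monotone. Can an ascent get stuck at some other configuration? In high dimensions it cannot.

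\begin{theorem}\label{thm:width}
There is an absolute constant $n_0$ with the following property. Let $n\geq n_0$ and suppose that $x_1,\dots,x_n\in\S^{n-2}$ are not the vertices of a regular simplex. Then $(x_1,\dots,x_n)$ is not a local maximizer of the mean width of $\conv(x_1,\dots,x_n)$ on $(\S^{n-2})^n$. If the points are distinct and span $\R^{n-1}$, it is not even a critical point.
\end{theorem}

The spanning assumption is necessary: by symmetry, regular polygons and regular crosspolytopes lying in proper subspaces are critical points.

\subsection{Probabilistic statement}
Let $d\geq n-1$ and let $\eta$ be a standard Gaussian vector in $\R^d$. For a configuration $x=(x_1,\dots,x_n)\in(\S^{d-1})^n$ and a function $\psi$ put
$$
\xi_i=\langle\eta,x_i\rangle,\quad \rho_{ij}=\langle x_i,x_j\rangle,\quad M=\max\{\xi_1,\dots,\xi_n\},\quad \W_\psi(x)=\E\,\psi(M).
$$
The configuration is \emph{regular} if $\rho_{ij}=-1/(n-1)$ for all $i\neq j$. We are mainly interested in
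$$
\psi_0(t)=t,\qquad \psi_\lambda(t)=\lambda^{-1}\eee^{\lambda t-\lambda^2/2},\quad\lambda>0.
$$
Integration in polar coordinates shows that $\W_{\psi_0}$ is a constant multiple of the mean width of $\conv(x_1,\dots,x_n)$. For $\lambda>0$, the number $\lambda\W_{\psi_\lambda}/n$ is the probability that a uniformly chosen index $I$ is recovered from $\lambda x_I+\eta$ by maximum likelihood decoding.

Let us call $\W_\psi$ \emph{benign} for $n$ points if, for every $d\geq n-1$, every non-regular $x\in(\S^{d-1})^n$ has the following properties.
\begin{itemize}
\item[(i)] It is not a local maximizer of $\W_\psi$.
\item[(ii)] If its points are distinct and their span has dimension at least $n-1$, then it is not a critical point of $\W_\psi$.
\item[(iii)] If its points are distinct and do not span $\R^d$, then there are a smooth curve $x(\eps)$ in $(\S^{d-1})^n$ with $x(0)=x$ and a number $c>0$ such that $\W_\psi(x(\eps))=\W_\psi(x)+c\eps^2+o(\eps^2)$.
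\end{itemize}
Theorem~\ref{thm:width} is contained in the case $\lambda=0$ of our main result, which is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that $\W_{\psi_\lambda}$ is benign for $n$ points whenever $n\geq n_0$ and $\lambda\geq0$.
\end{theorem}

\begin{remark}
Concavity cannot explain this, since for large $n$ the expected maximum is not a concave function of the correlation matrix. Split the indices into two halves, and take independent variables on one half and copies of one further independent variable on the other. Either choice of the half gives $\E M\sim\sqrt{2\log n}$, whereas the average of the two correlation matrices gives $\E M\sim\sqrt{\log n}$.
\end{remark}

\subsection{The second moment}
For a neighbouring functional no largeness assumption is needed. Write $t_+=\max\{t,0\}$. The proof of the next theorem is in Section~\ref{sec:second}.

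\begin{theorem}\label{thm:second}
For $\psi(t)=t_+^2/2$, the functional $\W_\psi$ is benign for $n$ points for every $n\geq3$.
\end{theorem}

We expect Theorem~\ref{thm:main} to hold for all $n$ as well, but we do not prove this. Our argument does not cover $n<n_0$, and we have not computed $n_0$.

\section{Critical points and Voronoi cells}
\subsection{The first variation}
Let $\psi$ be $\psi_\lambda$ or $t_+^2/2$, and let $x_1,\dots,x_n$ be distinct. For $i\neq j$ define
$$
w_{ij}=w_{ji}=\frac{1}{\sqrt{2\pi}\,|x_i-x_j|}\,\E\left[\psi'(\xi_i)\mathbf 1_{\{\xi_i=M\}}\,\middle|\,\xi_i-\xi_j=0\right]\geq0 .
$$
No three points of a sphere are collinear, so $\xi_k-\xi_i$, $k\neq i,j$, remains non-degenerate under the conditioning. Hence $w_{ij}$ is continuous on the convex set of correlation matrices whose off-diagonal entries are less than $1$. At a non-singular matrix, Plackett's identity~\cite{Pla} says that $\partial\P[M\leq t]/\partial\rho_{ij}$ is the density of $(\xi_i,\xi_j)$ at $(t,t)$ times $\P[M\leq t\mid\xi_i=\xi_j=t]$. Integration against $\psi'(t)$ gives $\partial\W_\psi/\partial\rho_{ij}=-w_{ij}$. Integrating along segments and passing to singular matrices by continuity, we obtain
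\begin{equation}\label{eq:variation}
\W_\psi(x')-\W_\psi(x)=-\sum_{i<j}(w_{ij}+o(1))(\rho'_{ij}-\rho_{ij}),\qquad x'\to x .
\end{equation}
Introduce the symmetric matrix $\Omega$, its row sums $\mu_i$, and their total $\mu$:
$$
\Omega_{ij}=w_{ij}\ \ (i\neq j),\quad \Omega_{ii}=-\sum_{j\neq i}w_{ij}\rho_{ij},\quad
\mu_i=\sum_{j\neq i}w_{ij}(1-\rho_{ij}),\quad \mu=\sum_{i=1}^n\mu_i .
$$
The following criterion uses a device familiar from low-rank semidefinite programming; see, e.g.,~\cite{JBAS}.

\begin{proposition}\label{prop:criterion}
Suppose that every configuration of $n$ distinct points with positive semidefinite $\Omega$ is regular. Then $\W_\psi$ is benign for $n$ points.
\end{proposition}
\begin{proof}
By~\eqref{eq:variation}, the spherical gradient with respect to $x_i$ is $-\sum_j\Omega_{ij}x_j$. At a critical point whose span has dimension at least $n-1$, the matrix $\Omega$ therefore has rank at most one. The sum $\mu$ of its entries is positive unless $\Omega=0$. So $\Omega$ is positive semidefinite, which proves (ii).

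For (iii), take a unit vector $e$ orthogonal to all the points and $a\in\R^n$ with $\langle\Omega a,a\rangle<0$. Put $x_i(\eps)=x_i\cos(\eps a_i)+e\sin(\eps a_i)$. Then
$$
\rho_{ij}(\eps)=\rho_{ij}+\eps^2\left(a_ia_j-\tfrac12\rho_{ij}(a_i^2+a_j^2)\right)+O(\eps^4),
$$
and~\eqref{eq:variation} gives (iii) with $c=-\frac12\langle\Omega a,a\rangle$.

For distinct points, (i) follows from (ii) and (iii). If two points coincide, moving one of them to a new position does not decrease $\psi(M)$ and increases it on a non-empty open set of values of $\eta$.
\end{proof}

If $\Omega$ is positive semidefinite and $\mu>0$, then the Cauchy--Schwarz inequality, applied to the $i$-th basis vector and $(1,\dots,1)$, yields
\begin{equation}\label{eq:CS}
\Omega_{ii}\geq\mu_i^2/\mu,\qquad i=1,\dots,n .
\end{equation}

\subsection{An inequality for a single cell}
The Voronoi cell of $x_i$ is the cone
$$
C_i=\{y\in\R^d:\langle y,x_j-x_i\rangle\leq0\text{ for all }j\}.
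$$
For $\psi=\psi_0$, the divergence theorem gives $\E[\eta\mathbf 1_{\{\eta\in C_i\}}]=\sum_{j\neq i}w_{ij}(x_i-x_j)$. Thus the critical points of the mean width are the centroidal Voronoi tessellations of the sphere, that is, the fixed points of the spherical version of Lloyd's algorithm~\cite{DFG}. Theorem~\ref{thm:width} has the following consequence.

\begin{corollary}
Let $n\geq n_0$, and let $x_1,\dots,x_n\in\S^{n-2}$ be distinct points spanning $\R^{n-1}$. If the centroid of $C_i\cap\S^{n-2}$ is a multiple of $x_i$ for every $i$, then the points form a regular simplex.
\end{corollary}

Now let $\psi=\psi_\lambda$ and put $p_i=\P[\eta+\lambda x_i\in C_i]>0$. Denote by $p_*$ the value of $p_i$ for a regular configuration. For $\lambda=0$, $p_i$ is the external angle at the vertex $x_i$ and $p_*=1/n$.

\begin{theorem}\label{thm:cell}
There is an absolute constant $n_1$ with the following property. For $n\geq n_1$ and $\lambda\geq0$ there is a number $\kappa=\kappa(n,\lambda)$ with
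\begin{equation}\label{eq:kappa}
0<\kappa\leq\frac{\lambda+\sqrt{2\log n}+3}{n-1}
\end{equation}
such that, for every configuration of $n$ distinct points and every $i$,
\begin{equation}\label{eq:cell}
p_i\log\frac{p_i}{p_*}\geq\kappa\,(n\Omega_{ii}-\mu_i).
\end{equation}
The inequality is strict unless $\rho_{ij}=-1/(n-1)$ for all $j\neq i$.
\end{theorem}

Both sides of~\eqref{eq:cell} vanish for the regular simplex. We shall see that~\eqref{eq:CS} and~\eqref{eq:cell} force the $p_i$ of a non-regular configuration to exceed $p_*$ on average. For $\lambda=0$ this is absurd, because the cells tile the space.

Comparing each cell with a regular one is an idea that goes back at least to Landau and Slepian~\cite{LS}. Here we translate the walls of a cell until they touch a fixed paraboloid. The sections of the new cell are estimated by Mulgund's tilting argument~\cite{Mul1}, and the main work is to show that these estimates integrate to at least $p_*$.

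\section{Proof of Theorem~\ref{thm:cell}}
Throughout, $m=n-1$, the standard normal density and distribution function are $\varphi$ and $\Phi$, and $C$ denotes absolute constants. All statements about large $n$ are uniform in $\lambda\geq0$ and in the configuration.

\subsection{A product bound}
Following~\cite[Section~5]{Mul1}, put
$$
r(t)=\frac{\varphi(t)}{\Phi(t)},\qquad H(t)=t+r(t),\qquad F(H(t))=\log\Phi(t)+\frac{r(t)^2}2 .
$$
Then $r'=-rH$ and $H'=1-rH\in(0,1)$, and $H$ maps $\R$ onto $(0,\infty)$. The function $F$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,0)$ with $F'(H(t))=r(t)$. We set $F=-\infty$ on $(-\infty,0]$. The function $u=-F''/F'$ satisfies $u(H)=H/H'$. The usual expansion of the normal tail gives $H(t)\sim1/|t|$ and $H'(t)\sim1/t^2$ as $t\to-\infty$, while $r(t)\sim\varphi(t)$ as $t\to+\infty$. Consequently,
\begin{gather}
0<u(h)\leq C(h+1/h)\quad(h>0),\qquad |u(h)-h|\leq C\quad(h\geq1),\label{eq:u}\\
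F'(h)\sim\varphi(h),\qquad -F(h)\sim\varphi(h)/h\qquad(h\to\infty).\label{eq:Fasympt}
\end{gather}

We use the following case of a theorem of Milman, Nakamura and Tsuji~\cite{MNT}, stated and proved in this form in~\cite[Lemma~4.1]{Mul1}. If $Z_1,\dots,Z_m$ are jointly Gaussian standard variables and $f_j\geq0$ are bounded log-concave functions with $\E f_j(Z_j)>0$ and $\E[Z_jf_j(Z_j)]=0$, then
\begin{equation}\label{eq:MNT}
\E\prod_jf_j(Z_j)\geq\prod_j\E f_j(Z_j).
\end{equation}
The next lemma is the argument of~\cite[Section~5]{Mul1}, written for unequal thresholds.

\begin{lemma}\label{lem:product}
For unit vectors $\theta_1,\dots,\theta_m$, real numbers $h_j$, and any vector $v$,
$$
\P[\langle\eta,\theta_j\rangle\leq h_j\text{ for all }j]\geq\exp\Big(\sum_jF(h_j+\langle v,\theta_j\rangle)-\frac{|v|^2}{2}\Big).
$$
\end{lemma}
\begin{proof}
The right-hand side is continuous in $v$ and vanishes at infinity, so we may assume that $v$ maximizes it and that the maximum is positive. Write $h_j+\langle v,\theta_j\rangle=H(t_j)$. Stationarity gives $v=\sum_jr(t_j)\theta_j$. The functions $f_j(s)=\eee^{r(t_j)s}\mathbf 1_{\{s\leq H(t_j)\}}$ satisfy the assumptions of~\eqref{eq:MNT} and have Gaussian integrals $\eee^{F(H(t_j))}$. By a shift of the Gaussian measure,
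$$
\E\prod_jf_j(\langle\eta,\theta_j\rangle)=\eee^{|v|^2/2}\,\P[\langle\eta+v,\theta_j\rangle\leq H(t_j)\text{ for all }j],
$$
and the claim follows from~\eqref{eq:MNT}.
\end{proof}

\subsection{Reduction to a one-dimensional integral}
Put $\beta=\lambda\sqrt{n/m}$. Let $\tau$ be the probability measure on $\R$ whose density $g$ is proportional to $\varphi(t-\beta)\varphi(t)\Phi(t)^{m-1}$, and define
$$
b=\int H\,\dd\tau,\qquad\kappa=\frac b{\sqrt{nm}} .
$$
For $R\in(-1,1)$ consider the functions of $t$ given by
$$
H_R=\frac{(1-R)H+Rb}{\sqrt{1-R^2}},\qquad D_R=F(H_R)-F(H).
$$

\begin{proposition}\label{prop:integral}
If $n$ is large and $R_1,\dots,R_m\in(-1,1)$ are not all zero, then
$$
J:=\int\frac{\exp(D_{R_1}+\dots+D_{R_m})-1}{r}\,\dd\tau>0 .
$$
\end{proposition}

Let us deduce~\eqref{eq:cell} from this proposition. Fix $i$, let $j$ run over the other indices, and set
\begin{equation}\label{eq:P}
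P(h)=\P[\langle\eta+\lambda x_i,x_j-x_i\rangle\leq h_j\text{ for all }j],\qquad h\in\R^m .
\end{equation}
This function is log-concave by Pr\'ekopa's theorem~\cite{Pre}. No two of the vectors $x_j-x_i$ are parallel, so $P$ is continuously differentiable. Since $\psi_\lambda'(\xi_i)$ is the likelihood ratio of the shift by $\lambda x_i$, we have $P(0)=p_i$ and $\partial_jP(0)=w_{ij}$. Choose $h_j=\kappa(m\rho_{ij}+1)$. Then
\begin{equation}\label{eq:tangent}
\log P(h)\leq\log p_i+\frac1{p_i}\sum_jw_{ij}h_j=\log p_i+\frac{\kappa(\mu_i-n\Omega_{ii})}{p_i}.
\end{equation}
It remains to compare $P(h)$ with $p_*$.

Consider the unit vectors $y_k=(\sqrt{m/n}\,x_k,1/\sqrt n)\in\R^{d+1}$, and write
$$
y_j=R_jy_i+\sqrt{1-R_j^2}\,\theta_j,\qquad R_j=\frac{m\rho_{ij}+1}n\in(-1,1),
$$
where the $\theta_j$ are unit vectors orthogonal to $y_i$. Extend $\eta$ to a standard Gaussian vector $\eta'$ in $\R^{d+1}$. The $j$-th constraint in~\eqref{eq:P} reads $\langle\eta'+\beta y_i,y_j-y_i\rangle\leq R_jb$. Conditioning on $t=\langle\eta',y_i\rangle+\beta$, we get
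$$
P(h)=\int\varphi(t-\beta)\,\P\Bigg[\langle\eta',\theta_j\rangle\leq\frac{(1-R_j)t+R_jb}{\sqrt{1-R_j^2}}\text{ for all }j\Bigg]\dd t .
$$
For a regular configuration the $y_k$ are orthonormal, so that
\begin{equation}\label{eq:pstar}
p_*=\int\varphi(t-\beta)\Phi(t)^m\,\dd t\geq\frac1n .
\end{equation}
In general, the vector $v=\sqrt n\,e_{d+1}-y_i$ satisfies $|v|^2=m$, $\langle v,y_i\rangle=0$ and $\langle v,y_j\rangle=1-R_j$. Lemma~\ref{lem:product}, applied with the vector $r(t)v$, bounds the probability under the integral from below by
$$
\exp\Big(\sum_jF(H_{R_j})-\frac{mr^2}2\Big)=\Phi(t)^m\exp\Big(\sum_jD_{R_j}\Big).
$$
As $\varphi(t-\beta)\Phi(t)^m$ is a positive multiple of $g/r$, Proposition~\ref{prop:integral} gives $P(h)\geq p_*$, with strict inequality unless all $R_j$ vanish. Together with~\eqref{eq:tangent}, this proves~\eqref{eq:cell} and the assertion about strictness. We still have to prove~\eqref{eq:kappa} and Proposition~\ref{prop:integral}.

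\subsection{Estimates for the measure $\tau$}
We have
\begin{equation}\label{eq:logder}
(\log g)'(t)=\beta-2t+(m-1)r(t),\qquad(\log g)''\leq-2 .
\end{equation}
Since $(m-1)r(t)\leq1$ for $t\geq\sqrt{2\log n}$, the mode $t_0$ of $g$ satisfies
$$
0\leq t_0\leq\max\{\sqrt{2\log n},(\beta+1)/2\}.
$$
Integration by parts gives $2\int(t-t_0)^2\dd\tau\leq1$. As $H(t)\leq t_++1$, we get $b\leq t_0+2$, and~\eqref{eq:kappa} follows.

The function $z=b-H$ is $1$-Lipschitz and $\int z\,\dd\tau=0$. By~\eqref{eq:logder} and the concentration inequality for uniformly log-concave measures~\cite{Led},
\begin{equation}\label{eq:subgauss}
\int\eee^{sz}\dd\tau\leq\eee^{s^2/4}\quad(s\in\R),\qquad\tau\{\pm z\geq a\}\leq\eee^{-a^2}\quad(a\geq0).
\end{equation}
It follows that for $a\leq1/2$ and $s\in\R$,
\begin{equation}\label{eq:quadratic}
\int\eee^{sz+az^2}\dd\tau\leq\sqrt2\,\exp\frac{s^2}{4(1-a)} .
\end{equation}
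Indeed, for $a\geq0$ write $\eee^{az^2}=\int\eee^{\sqrt{2a}\,yz}\varphi(y)\,\dd y$ and apply~\eqref{eq:subgauss}. For $a<0$ use instead $az^2\leq a(2z_0z-z_0^2)$ with $z_0=s/(2-2a)$.

We need two more bounds for the lower tail. Let $a\geq0$. Using~\eqref{eq:logder} to compare $g(t-a)$ with $g(t)$ for $t\leq0$, and $g(t)$ with $g(t+1)$ for $t\leq a$, we find
\begin{equation}\label{eq:tails}
\tau\{t\leq-a\}\leq\eee^{-a^2},\qquad\tau\{t\leq a\}\leq\exp\big(2a+2-(m-1)\varphi(a+1)\big).
\end{equation}
Since $t<H$, it follows from~\eqref{eq:subgauss} that $\tau\{t\leq b+1\}\geq1/\eee$. Hence $(m-1)\varphi(b+2)\leq2b+5$. Thus $b\to\infty$ as $n\to\infty$, and $m\leq\eee^{b^2}$ for large $n$.

Let $A=\{H\geq0.55b\}$. For large $n$,
\begin{equation}\label{eq:Ac}
\tau(A^c)\leq\eee^{-b^2/5},\qquad\int_{A^c}\frac{\dd\tau}r\leq3\eee^{-b^2/20},\qquad m\,\tau(A^c)\leq1 .
\end{equation}
The first two bounds hold because $\tau(A^c)\leq\eee^{-(0.45b)^2}$ and $r\geq\varphi(0.55b)$ on $A^c$. The third follows from the first if $m\leq\eee^{b^2/5}$. Otherwise $\varphi(0.55b+1)\geq\eee^{-0.16b^2}\geq m^{-4/5}$, and~\eqref{eq:tails} gives
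$$
\tau(A^c)\leq\exp\big(C\sqrt{\log m}-m^{1/5}/2\big)\leq1/m .
$$

\subsection{The contribution of one wall}
\begin{lemma}\label{lem:wall}
For large $n$ and all $R\in(-1,1)$,
\begin{align}
\int_A\frac{D_R}r\,\dd\tau&\geq\frac1{2b}&&\text{if }|R|\geq6/b,\label{eq:far}\\
\int_A\Big(\frac{D_R}r-Rz\Big)\dd\tau&\geq\frac{bR^2}{50}&&\text{if }|R|<6/b.\label{eq:near}
\end{align}
\end{lemma}
\begin{proof}
The numerator of $H_R$ is the arithmetic mean of $(1-R)(2H-b)$ and $(1+R)b$. Hence on $A$ we have $H_R\geq\sqrt{b(2H-b)}\geq b/\sqrt{10}$. Also, by direct calculation,
$$
\frac{H^2-H_R^2}2=-abz+az^2-\frac{R^2b^2}{2(1-R^2)},\qquad a=\frac R{1+R}<\frac12 .
$$
Recall that $r=F'(H)$. By~\eqref{eq:Fasympt} and~\eqref{eq:quadratic},
$$
\int_A\frac{-F(H_R)}r\,\dd\tau\leq\frac4b\int\eee^{(H^2-H_R^2)/2}\dd\tau\leq\frac{4\sqrt2}b\exp\Big(-\frac{R^2b^2}{4(1-R)}\Big).
$$
If $|R|\geq6/b$, this is at most $4\sqrt2\,\eee^{-9/2}/b<1/(10b)$. On the other hand, \eqref{eq:Fasympt} and~\eqref{eq:subgauss} give $\int_A(-F(H)/r)\,\dd\tau\geq(1-o(1))/b$. This proves~\eqref{eq:far}.

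Now let $s=Rb$ satisfy $|s|<6$, and put
$$
\Delta=H_R-H=Rz+\big((1-R^2)^{-1/2}-1\big)(b-z+Rz).
$$
Then
$$
|b\Delta|\leq C|s|(1+|z|),\qquad\big|b\Delta-sz-s^2/2\big|\leq Cs^2(1+|z|)/b .
$$
On $A$, for $y$ between $0$ and $\Delta$, we have $H+y\geq1$, and so $|u(H+y)-b|\leq C(1+|z|)$ by~\eqref{eq:u}. Therefore
$$
\frac{F'(H+y)}{F'(H)}=\exp\big(-by+O(|y|(1+|z|))\big)=\eee^{-by}+O\big(|y|\eee^{z^2/8}\big).
$$
The last step holds for large $b$ because the exponents involved are bounded by $C(1+|z|)+C(1+|z|)^2/b$. Integrating over $y$, we obtain on $A$
$$
b\Big(\frac{D_R}r-Rz\Big)=\Theta+O\Big(\frac{s^2}b\,\eee^{z^2/4}\Big),\qquad\Theta=1-sz-\eee^{-sz-s^2/2}.
$$
By~\eqref{eq:subgauss}, $\int\Theta\,\dd\tau\geq1-\eee^{-s^2/4}\geq s^2/40$. Furthermore, $|\Theta|\leq Cs^2\eee^{z^2/4}$, and $\int\eee^{z^2/2}\dd\tau\leq\sqrt2$ by~\eqref{eq:quadratic}. So the integral of $\Theta$ over $A^c$ is $O(s^2\tau(A^c)^{1/2})$, and the integral of the error term is $O(s^2/b)$. This proves~\eqref{eq:near}.
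\end{proof}

\subsection{Proof of Proposition~\ref{prop:integral}}
We would like to use $\eee^y-1\geq y$ and treat the walls separately. However, for $R<0$ we have $D_R=-\infty$ where $H$ is small, so this region has to be removed first. For every set $B$ on which all $D_{R_j}/r$ are integrable,
\begin{equation}\label{eq:cut}
J\geq\sum_{j=1}^m\int_B\frac{D_{R_j}}r\,\dd\tau-\int_{B^c}\frac{\dd\tau}r .
\end{equation}
The choice of $B$ depends on $\delta=\max_j|R_j|>0$.

\emph{Case 1: $\delta>b^{-3}$.} Take $B=A$. Since $\int z\,\dd\tau=0$ and $0<z<b$ on $A^c$, inequality~\eqref{eq:near} gives, for $|R|<6/b$,
$$
\int_A\frac{D_R}r\,\dd\tau\geq\frac{bR^2}{50}-b|R|\,\tau(A^c)\geq\frac{bR^2}{100}-25b\,\tau(A^c)^2 .
$$
Combining this with~\eqref{eq:far}, \eqref{eq:Ac} and~\eqref{eq:cut}, we find for large $n$
$$
J\geq\frac1{100b^5}-25b\,\eee^{-b^2/5}-3\eee^{-b^2/20}>0 .
$$

\emph{Case 2: $\delta\leq b^{-3}$.} Take $B=\{H\geq2\delta b\}\supset A$ and let $|R|\leq\delta$. On $B\setminus A$, the difference $\Delta=H_R-H$ satisfies
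$$
\Delta\geq Rz\geq-H/2,\qquad|\Delta|\leq2|R|b,\qquad|\Delta|(b+1/H)\leq2 .
$$
By~\eqref{eq:u}, $u\leq C(b+1/H)$ between $H$ and $H_R$. Hence on $B\setminus A$,
$$
\frac{D_R}r\geq\Delta-C\Delta^2(b+1/H)\geq Rz-CR^2b^2(b+1/H).
$$
Since $1/H\leq C(1+(-t)_+)$, the first bound in~\eqref{eq:tails} and the Cauchy--Schwarz inequality give $\int_{A^c}(b+1/H)\,\dd\tau\leq Cb\,\tau(A^c)^{1/2}$. By~\eqref{eq:Ac} and~\eqref{eq:near} we conclude that, for large $n$,
$$
\int_B\Big(\frac{D_R}r-Rz\Big)\dd\tau\geq\frac{bR^2}{100}.
$$
On $B^c$ we have $H<2\delta b\leq2b^{-2}$, and therefore $t\leq-1/(4\delta b)$, $r\geq1$ and $0<z<b$. Thus~\eqref{eq:cut} and~\eqref{eq:tails} yield
$$
J\geq\frac{b\delta^2}{100}-(m\delta b+1)\exp\Big(-\frac1{16\delta^2b^2}\Big).
$$
Since $b\leq\delta^{-1/3}$ and $m\leq\eee^{b^2}$, the subtracted term is at most $2\exp(\delta^{-2/3}-\delta^{-4/3}/16)$. This is less than $\delta^2/100$ for small $\delta$, and $\delta\leq b^{-3}$ is small when $n$ is large. So $J>0$ in this case too. This completes the proofs of Proposition~\ref{prop:integral} and Theorem~\ref{thm:cell}.\hfill$\Box$

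\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Let $n$ be large and consider $n$ distinct points for which $\Omega$ is positive semidefinite. By Proposition~\ref{prop:criterion}, it suffices to show that they form a regular configuration. Every cell has a facet and $\psi_\lambda'>0$, so all $\mu_i$ are positive and~\eqref{eq:CS} holds. We also have
\begin{equation}\label{eq:global}
\sum_{i=1}^np_i\leq np_* .
\end{equation}
For $\lambda=0$ both sides equal $1$. For $\lambda>0$ the left-hand side is $\eee^{-\lambda^2/2}\E\,\eee^{\lambda M}$, and~\eqref{eq:global} is the theorem that the regular configuration maximizes $\E\,\eee^{\lambda M}$; see~\cite[Corollary~2.5]{Mul1}.

We first prove the rough estimate
\begin{equation}\label{eq:rough}
\kappa\mu_i\leq p_i/2,\qquad i=1,\dots,n .
\end{equation}
Write $p_i=\eee^{-L^2/2}$ with $L\geq0$. In~\eqref{eq:P}, increasing $\lambda$ by $s$ has the same effect as increasing each $h_j$ by $s(1-\rho_{ij})$. Hence
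$$
\mu_i=\frac{\partial p_i}{\partial\lambda}=\E[\xi_i\mathbf 1_{\{\eta+\lambda x_i\in C_i\}}]\leq p_iL .
$$
The inequality holds because $\eee^{s\mu_i/p_i}\leq\eee^{s^2/2}/p_i$ for all $s>0$, by Jensen's inequality. Since $\Omega_{ii}\geq0$, it follows from~\eqref{eq:cell} and~\eqref{eq:pstar} that $L^2/2\leq\log n+\kappa L$, whence
$$
L\leq2\kappa+\sqrt{2\log n}.
$$
If $\lambda\leq\sqrt n$, then $\kappa\leq Cn^{-1/2}$ by~\eqref{eq:kappa}, so $\kappa L\leq1/2$ and~\eqref{eq:rough} holds.

If $\lambda>\sqrt n$, then $\kappa\leq3\lambda/n$ and $L\leq\lambda/4$. The number $w_{ij}=\partial_jP(0)$ is at most the density of $\langle\eta+\lambda x_i,x_j-x_i\rangle$ at $0$. This density equals $\ell^{-1}\varphi(\lambda\ell/2)$, where $\ell=|x_i-x_j|$, and is at most $\eee^{-\lambda^2/8}$ when $\rho_{ij}\leq1/2$. Therefore
$$
\mu_i\leq\mu_i+\Omega_{ii}=\sum_{j\neq i}w_{ij}(1-2\rho_{ij})\leq3n\,\eee^{-\lambda^2/8}.
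$$
Thus $\kappa\mu_i\leq9\lambda\eee^{-\lambda^2/8}\leq\frac12\eee^{-\lambda^2/32}\leq p_i/2$, and~\eqref{eq:rough} is proved.

Now put
$$
a_i=\frac{p_i}{p_*},\qquad s_i=\frac{n\mu_i}\mu,\qquad\eps=\frac{\kappa\mu}{np_*},\qquad c_i=1+\eps(s_i-1).
$$
By~\eqref{eq:rough} and~\eqref{eq:global}, $0<\eps\leq1/2$. By~\eqref{eq:rough} and~\eqref{eq:cell}, $\log a_i\geq-1/2$, so that $a_i\geq1/2$. Using~\eqref{eq:cell} and~\eqref{eq:CS} in the second step and $\eps^2\leq\eps$ in the third, we obtain
$$
a_i(a_i-1)\geq a_i\log a_i\geq\eps s_i(s_i-1)\geq c_i(c_i-1).
$$
Since $a_i\geq1/2$, this implies $a_i\geq c_i$. If the configuration were not regular, then~\eqref{eq:cell} would be strict for some $i$, and we would get $\sum_ia_i>\sum_ic_i=n$. This contradicts~\eqref{eq:global}.\hfill$\Box$

\begin{remark}
The proof used positive semidefiniteness only through~\eqref{eq:CS}. So for $n\geq n_0$, every non-regular configuration of distinct points has an index $i$ with $\Omega_{ii}<\mu_i^2/\mu$. In the proof of property (iii) one may then take $a=e_i-(\mu_i/\mu)(1,\dots,1)$. In words, a degenerate configuration is improved by lifting one point out of its span and lowering all the others by a common angle.
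\end{remark}

\section{Proof of Theorem~\ref{thm:second}}\label{sec:second}
Here $\psi'(t)=t_+$, and it is natural to tilt the walls of a cell instead of translating them. Let $M_*\geq0$ denote the maximum $M$ for a regular configuration of $n-1$ points. We use the theorem of Mulgund~\cite[Theorem~1.1]{Mul2} that the maximum of at most $n-1$ jointly Gaussian standard variables is stochastically dominated by $M_*$. Define
$$
G(q)=\E\,\Phi\big(-\sqrt{1-2q}\,M_*\big),\qquad q<1/2 .
$$
For $a>0$ the function $s\mapsto\Phi(-a\sqrt s)$ is strictly decreasing and convex, so $G$ is strictly increasing and convex.

Take $n\geq3$ distinct points and fix $i$. The variables $Y_j=\xi_j-\rho_{ij}\xi_i$, $j\neq i$, are independent of $\xi_i$. Put
$$
Q(h)=\P[\xi_i>0,\ Y_j\leq h_j\xi_i\text{ for all }j\neq i],\qquad h\in[0,\infty)^{n-1}.
$$
At the point $h^0=(1-\rho_{ij})_{j\neq i}$ the function $Q$ is differentiable, and
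$$
Q(h^0)=\pi_i:=\P[\xi_i=M>0],\qquad\partial_jQ(h^0)=w_{ij}.
$$
We have $\mu_i>0$, because $\mu_i$ is the derivative of $Q(sh^0)$ at $s=1$, which equals $\E[T_+\varphi(T)]$ for $T=\max_{j\neq i}Y_j/h_j^0$. Note also that $w_{ij}=0$ if $\rho_{ij}=-1$.

The number $2Q(h)$ is the measure of the polyhedron $\{y\in x_i^\perp:\langle y,x_j\rangle\leq h_j,\ j\neq i\}$ under the Cauchy distribution $\nu$, whose density is proportional to $(1+|y|^2)^{-d/2}$. By Borell's theorem~\cite{Bor}, $1/\nu$ is convex under Minkowski combinations of convex sets of positive measure. Hence $1/Q$ is convex on $\{Q>0\}$, and
$$
\sum_{j\neq i}w_{ij}h_j\leq\sum_{j\neq i}w_{ij}h_j^0=\mu_i\quad\Longrightarrow\quad Q(h)\leq\pi_i .
$$
We apply this to $h_j=\sigma_i^{-1}\sqrt{1-\rho_{ij}^2}$, where
$$
\sigma_i=\frac1{\mu_i}\sum_{j\neq i}w_{ij}\sqrt{1-\rho_{ij}^2}>0 .
$$
An index with $\rho_{ij}=-1$ imposes no constraint, and for the other indices the variables $Y_j/\sqrt{1-\rho_{ij}^2}$ are standard. Stochastic domination therefore gives $\pi_i\geq\E\,\Phi(-\sigma_iM_*)$. By the Cauchy--Schwarz inequality,
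\begin{equation}\label{eq:sigma}
\sigma_i^2\leq\frac1{\mu_i}\sum_{j\neq i}w_{ij}(1+\rho_{ij})=1-2q_i,\qquad q_i:=\frac{\Omega_{ii}}{\mu_i}.
\end{equation}
Thus $\pi_i\geq G(q_i)$, with strict inequality if~\eqref{eq:sigma} is strict. For the regular configuration we have $q_i=1/n$ and $h=h^0$, and the normalized $Y_j$ come from a regular configuration of $n-1$ points. Hence $G(1/n)=1/n$.

Suppose now that $\Omega$ is positive semidefinite. By~\eqref{eq:CS}, $q_i\geq\mu_i/\mu$, so $\sum_iq_i\geq1$. Consequently,
$$
1\geq\sum_{i=1}^n\pi_i\geq\sum_{i=1}^nG(q_i)\geq n\,G\Big(\frac1n\sum_{i=1}^nq_i\Big)\geq n\,G(1/n)=1 .
$$
Equality must hold in~\eqref{eq:CS} and in~\eqref{eq:sigma} for every $i$. The positive semidefinite matrix $(\Omega_{ij}-\mu_i\mu_j/\mu)$ then has zero diagonal, so $w_{ij}=\mu_i\mu_j/\mu>0$ for all $i\neq j$. Equality in~\eqref{eq:sigma} now means that $\rho_{ij}$ does not depend on $j\neq i$. By symmetry, all the $\rho_{ij}$, $i\neq j$, have a common value $\rho$. Finally, $q_i=-\rho/(1-\rho)$ and $\sum_iq_i=1$ give $\rho=-1/(n-1)$. The configuration is regular, and Proposition~\ref{prop:criterion} applies.\hfill$\Box$

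\end{document}
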